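# Zero-Gradient-Sum Algorithms beyond Convex Optimization: An Exact Secant Threshold for Monotone Equations over Switching Directed Topologies

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-gradient-sum (ZGS) algorithms minimize a sum of strongly convex costs with a constant gain and no auxiliary variable. We determine how far this extends when the local gradients are replaced by $m$-strongly monotone, $M$-Lipschitz operators, as in saddle-point problems. Let the dimension be at least two. With $N\ge3$ agents, the ZGS algorithm converges for all such operators on all balanced, persistently connected switching digraphs with bounded weights if and only if $M/m<\sec(\pi/N)$. Below this threshold it also converges, without Zeno behavior, under event-triggered communication and time-varying delays that satisfy an explicit bound.

We then consider all deterministic algorithms without persistent auxiliary variables: an isolated, fully connected group settles stably to states determined by each agent's own data and a common estimate. For $N\ge23$, some such algorithm converges uniformly under slow switching on all problems with at most $N$ agents if and only if the same inequality holds. For networks of unrestricted size and $m<M$, a class of these operators that contains all the symmetric affine ones can be solved in this sense if and only if every member is a gradient.

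## Keywords

Zero-Gradient-Sum Algorithm, Monotone Operator, Saddle-Point Problem, Switching Network, Directed Network, Event-Triggered, Time-Varying Delays, Impossibility Theorem

## 1. Introduction

Many tasks in networked systems require $N$ agents to find the point $x^*\in\mathbb R^n$ with

$$\sum_{i=1}^N T_i(x^*)=0,\tag{1}$$

where only agent $i$ knows the operator $T_i$. Distributed convex optimization is the case $T_i=\nabla f_i$. Zero-sum games and regularized Lagrangians of constrained problems also have the form (1). Their operators are monotone but are generally not gradients.

For gradients, Lu and Tang [1] introduced the ZGS algorithm, which keeps $\sum_i\nabla f_i(x_i)$ equal to zero. It is exact although it uses neither a diminishing step nor an auxiliary variable. Event-triggering, delays and switching were added in [2] [3] [4]. Ye [5] combined all three on balanced digraphs and named constrained problems as the next goal. These analyses use the Bregman distance of the costs, which has no counterpart for a general operator. The equalizing method of [6] likewise assumes symmetric matrices.

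Methods for saddle-point problems on time-varying graphs, such as those in [7], rely on quantitative mixing assumptions about the network. Averaging needs no such assumption [8]. This raises two questions. Can (1) be solved as economically as a convex program, with no knowledge of how the network switches? If the ZGS algorithm cannot do it, can another algorithm?

The impossibility and structure theorems known to us concern particular forms of update: gradient-driven laws [9] [10], linear systems in feedback with gradients [11] [12], and resolvent splittings with minimal memory [13]. Ours place no restriction on the form of the update. The contributions are the following.

1) Unlike [1]-[5], we allow arbitrary $m$-strongly monotone, $M$-Lipschitz operators. For $n\ge2$ and $N\ge3$, the exact condition for ZGS convergence under balanced, persistently connected switching is $M/m<\sec(\pi/N)$. Sufficiency extends to the trigger and the delays of [5] under an explicit bound (Theorem 1).

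2) Unlike [9]-[13], we allow nonlinear updates, agent identifiers and unlimited messages. For $n\ge2$ and $N\ge23$, no uniformly convergent algorithm without persistent auxiliary variables improves this threshold (Theorem 2).

3) For the same algorithms and networks of all sizes, convex optimization is a maximal solvable class. Adding one non-gradient operator to the convex quadratics already makes the task impossible (Theorem 3).

Section 2 gives the definitions and two lemmas. Section 3 states and proves the theorems. Section 4 contains examples, and Section 5 lists what remains open.

**Notations:** $\|\cdot\|$ is the Euclidean or the induced norm, $|S|$ is the size of a set, and $\mathrm i$ is the imaginary unit. We fix $0<m\le M$ and write
$$\kappa=\frac Mm,\quad h=\frac{m+M}2,\quad \varphi=\frac\pi N,\quad s_k=\sin k\varphi,\quad q=\kappa\cos\varphi .$$

## 2. Problem Description and Preliminaries

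The network on a finite set $\mathcal V$ of agents has weights $a_{ij}(t)\ge0$, where $a_{ij}>0$ means that $i$ hears $j$. It is *balanced* if $\sum_ja_{ij}=\sum_ja_{ji}$ for all $i$. A *cut* is a nonempty proper subset $S\subset\mathcal V$. In a balanced network,
$$a_S:=\sum_{i\in S,\,j\notin S}a_{ij}=\sum_{i\in S,\,j\notin S}a_{ji}.$$

**Definition 1.** The class $\mathcal M$ consists of the maps $T:\mathbb R^n\to\mathbb R^n$ such that, for all $x,z$,

$$(T(x)-T(z))^{\mathsf T}(x-z)\ge m\|x-z\|^2,\qquad \|T(x)-T(z)\|\le M\|x-z\|.\tag{2}$$

The subclass $\mathcal Q$ consists of the maps $x\mapsto Hx+b$ with $H$ symmetric and $mI\le H\le MI$.

By the contraction principle, a sum of $k$ members of $\mathcal M$ is a bijection with a $1/(km)$-Lipschitz inverse. Thus every group of agents has a unique *solution*, namely the zero of the sum of its operators.

The negative results use only very simple networks. In a *phase*, the agents are partitioned into blocks. Each block is a complete graph with unit weights, and there are no other links. A *schedule* is an eventually periodic sequence of partitions whose graphs, over one period, have a connected union.

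**Definition 2.** An *algorithm* for a class $\mathcal T\subseteq\mathcal M$ gives each agent, with label $i\in\mathbb Z^+$ and operator $T\in\mathcal T$, a metric state space, an initial state, and a continuous output in $\mathbb R^n$ called its estimate. During a phase, each block follows a trajectory determined by the labels, operators and starting states of its own members.

The algorithm has *no persistent auxiliary variables* if there are *rest states* $r_{i,T}(x)$, continuous in $x$ and with estimate $x$, such that the following hold.

(i) An isolated agent converges from its initial state to a rest state $r_{i,T}(x_i^0)$.

(ii) Every finite *configuration* $X=(i,T_i,x_i)_{i\in B}$ has an *outcome* $C(X)\in\mathbb R^n$ with this property. For each $\varepsilon>0$ there is $\delta>0$ such that the block $B$, started within $\delta$ of the states $r_{i,T_i}(x_i)$, converges to states $r_{i,T_i}(x')$ with a common $x'$ and $\|x'-C(X)\|\le\varepsilon$.

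Auxiliary variables of any dimension are therefore allowed, provided that they carry no extra information at rest. No regularity in $T$ is assumed.

**Definition 3.** An algorithm is *uniformly convergent* on an instance of (1) if, for every schedule and every $\varepsilon>0$, there are $\ell_0$ and $D$ with the following property. Whenever all phases last at least $D$, all estimates are within $\varepsilon$ of $x^*$ at the end of each phase after the $\ell_0$th.

Here $\ell_0$ and $D$ may depend on the instance and on the schedule. The requirement is only that slower switching should not call for unboundedly many switches.

**Lemma 1.** *Let $\xi^{\mathsf T}v\ge m\|\xi\|^2$ and $\|v\|\le M\|\xi\|$. If $\nu$ is a unit vector, $a>0$ and $\|a\nu+v\|\le b\le2am/M$, then*
$$\nu^{\mathsf T}\xi\le \frac bM-\frac{am}{M^2}.$$

**Proof.** If $\xi=0$, put $A=mI$. Otherwise write $v=t\xi+p$ with $p\perp\xi$, and put $A=tI+(p\xi^{\mathsf T}-\xi p^{\mathsf T})/\|\xi\|^2$. Then $t\ge m$ and $\|A\|=\|v\|/\|\xi\|$. In both cases $A\xi=v$, $A+A^{\mathsf T}\ge2mI$ and $\|A\|\le M$.

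Define $w$ by $A^{\mathsf T}w=\nu$. Then $\|w\|\ge1/M$ and $w^{\mathsf T}\nu\ge m\|w\|^2$, so
$$\nu^{\mathsf T}\xi=w^{\mathsf T}(a\nu+v)-a\,w^{\mathsf T}\nu\le b\|w\|-am\|w\|^2 .$$
The right side decreases in $\|w\|$ on $[1/M,\infty)$, because $b\le2am/M$. ∎

**Lemma 2.** *If $u\ne0$ and $\|g-hu\|\le(M-m)\|u\|/6$, then $Hu=g$ for some symmetric $H$ with $mI\le H\le MI$.*

**Proof.** Scale so that $\|u\|=1$, and put $p=g-hu$. Take $H=hI+pu^{\mathsf T}+up^{\mathsf T}-(p^{\mathsf T}u)uu^{\mathsf T}$, for which $\|H-hI\|\le3\|p\|$. ∎

## 3. Main Results

We begin with the ZGS algorithm itself, for $N\ge2$ agents.

**Assumption 1.** The weights are measurable and balanced, and $\sum_ja_{ij}(t)\le\Delta$. The network is *persistently connected*: $\int_0^\infty a_S\,dt=\infty$ for every cut $S$.

**Assumption 2.** Every $T_i$ belongs to $\mathcal M$.

Let $\hat x_i(t)$ be the latest broadcast of agent $i$, with a first broadcast at $t=0$. Put $e_i=\hat x_i-x_i$ and $\hat z_i=\sum_ja_{ij}(\hat x_i-\hat x_j)$. We use the trigger of [5], with $\beta\ge0$ and $c,\alpha>0$:

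$$t^i_{k+1}=\inf\{t>t^i_k:\ \|e_i(t)\|^2\ge\beta^2\|\hat z_i(t)\|^2+ce^{-2\alpha t}\}.\tag{3}$$

With a gain $\gamma>0$, the algorithm is

$$\dot y_i=\gamma\sum_{j}a_{ij}(t)(u_j-u_i),\qquad x_i=T_i^{-1}(y_i),\qquad y_i(0)=0.\tag{4}$$

In the *continuous* version, $u_i=x_i$. In the *event-triggered* version, $u_i(t)=\hat x_i(t-\tau_i(t))$, where $\tau_i(t)\in[0,d]$ is measurable and $\hat x_i=x_i=x_i(0)$ for $t\le0$. As in [5], a sender and its receivers use the same delayed value. For twice differentiable costs, $T_i=\nabla f_i$ and a common delay, (4) is the algorithm of [5]. Balance gives $\sum_iy_i(t)=0$ for all $t$.

Put $v_i=T_i(x_i)-T_i(x^*)$ and $v_S=\sum_{i\in S}v_i$. Our Lyapunov function is

$$W=\max_{S\text{ a cut}}W_S,\qquad W_S=\frac{\|v_S\|}{\sin(\pi|S|/N)}.\tag{5}$$

Taking $S=\{i\}$ shows that $\|x_i-x^*\|\le s_1W/m$.

**Remark 1.** Bounding subset sums by a concave function of the subset size is an idea of Lovász and Simonovits [14]. Sine profiles are used for card shuffling by Wilson [15]. The number $\sec(\pi/N)$ also occurs in the classical criterion for a single feedback cycle; see [16].

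**Theorem 1.** *Let Assumptions 1 and 2 hold, and put $\mu=2\gamma m/M^2$.*

*(a) If $q<1$, the continuous version converges to $x^*$. For $t\ge t_0$,*

$$W(t)\le\Big[q+(1-q)\exp\Big(-\mu\min_S\int_{t_0}^ta_S\Big)\Big]W(t_0).\tag{6}$$

*(b) If $q<1$ and*

$$\sigma:=2\Delta\Big(\beta+\frac{\gamma d}m\Big)<\frac{1-q}{1-q+\kappa^2},\tag{7}$$

*the event-triggered version has no Zeno behavior and converges to $x^*$.*

*(c) If $q\ge1$ and $n\ge2$, the continuous version fails to converge for some operators in $\mathcal M$ on a fixed directed ring.*

**Proof.** We first derive an estimate common to both versions. Suppose that on some time interval $W\le\bar W$ and $\max_i\|u_i-x_i\|\le\eta$. Since $v_\emptyset=v_{\mathcal V}=0$, the bound $\|v_S\|\le s_{|S|}\bar W$ holds for every subset $S$.

Fix a cut $S$ of size $k$ and a time at which $W_S>q\bar W$. Write $v_S=a\nu$, where $a=s_kW_S$ and $\|\nu\|=1$. For $i\in S$ and $j\notin S$,
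$$\|a\nu+v_j\|\le s_{k+1}\bar W,\qquad \|a\nu-v_i\|\le s_{k-1}\bar W.$$
Since $s_{k+1}+s_{k-1}=2s_k\cos\varphi$, each right side is at most $2am/M$. Apply Lemma 1 to the pairs $(x_j-x^*,v_j)$ and $(x^*-x_i,-v_i)$, and add the results:

$$\nu^{\mathsf T}(x_j-x_i)\le\frac{2s_k\bar W\cos\varphi}M-\frac{2am}{M^2}=-\frac{2ms_k}{M^2}(W_S-q\bar W).\tag{8}$$

By balance, the links inside $S$ cancel, and
$$\dot v_S=\gamma\sum_{i\in S,\,j\notin S}(a_{ij}u_j-a_{ji}u_i).$$
Both families of weights sum to $a_S$. Hence $\nu^{\mathsf T}\dot v_S\le\gamma a_S\max_{i\in S,j\notin S}\nu^{\mathsf T}(u_j-u_i)$. Put
$$\Gamma=q\bar W+\frac{M^2\eta}{ms_1}.$$
From (8) and $s_k\ge s_1$ we obtain $\dot W_S\le-\mu a_S(W_S-\Gamma)$ at almost every time with $W_S>\Gamma$. Throughout the interval, therefore,

$$(W_S(t)-\Gamma)_+\le(W_S(t_0)-\Gamma)_+\exp\Big(-\mu\int_{t_0}^ta_S\Big).\tag{9}$$

(a) The right side of (4) is globally Lipschitz in $y$, so the solution exists for all time. Take $\eta=0$ and $\bar W=\max_{[t_0,t]}W$. Then (9) gives $\bar W\le\max\{W(t_0),q\bar W\}$, so $\bar W=W(t_0)$. Now (9) gives (6), and Assumption 1 gives $W\to0$.

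(b) Between events, the solution is obtained by integrating held values. An agent fires only when $\|e_i\|\ge\sqrt c\,e^{-\alpha t}$, so it fires at most once at any instant. At all times,

$$\|e_i\|\le2\beta\Delta\max_j\|\hat x_j-x^*\|+\sqrt c\,e^{-\alpha t}.\tag{10}$$

Consider an interval $[0,t]$ with finitely many events, and let $\bar W$ be the maximum of $W$ on it. Held values are past estimates, so they lie within $s_1\bar W/m$ of $x^*$. Thus $\|\dot x_i\|\le2\gamma\Delta s_1\bar W/m^2$. Also

$$\|u_i(t)-x_i(t)\|\le\|e_i(t-\tau_i)\|+\|x_i(t-\tau_i)-x_i(t)\|,\tag{11}$$

so we may take $\eta=\sigma s_1\bar W/m+\sqrt c$. By (9),
$$\bar W\le\max\Big\{W(0),\ (q+\kappa^2\sigma)\bar W+\frac{M^2\sqrt c}{ms_1}\Big\}.$$
Condition (7) gives $q+\kappa^2\sigma<1$. Hence $W$ is bounded independently of $t$, and $\|\dot x_i\|\le L$ for a constant $L$. Consecutive events $t'<t''$ of one agent satisfy $L(t''-t')\ge\sqrt c\,e^{-\alpha t''}$. Events therefore cannot accumulate in finite time.

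Let $W_\infty$, $X_\infty$ and $\eta_\infty$ be the upper limits of $W$, $\max_i\|\hat x_i-x^*\|$ and $\max_i\|u_i-x_i\|$. From (10) and (11),
$$X_\infty\le\frac{s_1W_\infty}m+\sigma X_\infty,\qquad \eta_\infty\le\sigma X_\infty .$$
Apply (9) on $[t_0,\infty)$, use Assumption 1, and let $t_0\to\infty$. This gives
$$W_\infty\le qW_\infty+\frac{M^2\eta_\infty}{ms_1}\le\Big(q+\frac{\kappa^2\sigma}{1-\sigma}\Big)W_\infty .$$
The factor is less than one by (7), so $W_\infty=0$.

(c) Here $N\ge3$. Identify the first two coordinates with $\mathbb C$, and let all operators act as multiplication by $m$ on the other coordinates. Put $\omega=e^{2\mathrm i\varphi}$, $J=me^{\mathrm i\varphi}/\cos\varphi$ and $T_j(x)=J(x-\omega^j)$. These operators lie in $\mathcal M$, because $\operatorname{Re}J=m$ and $|J|\le M$.

On the ring $a_{j,j+1}=1$, the solution is $x_j(t)=\omega^j\exp(\gamma t(\omega-1)/J)$. The number $(\omega-1)/J=\mathrm i\sin(2\varphi)/m$ is purely imaginary, so the estimates rotate forever. ∎

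**Remark 2.** For $M=m$, (6) contracts by a factor $1-\Theta(N^{-2})$ whenever each cut accumulates weight $1/\mu$. This is the order found for discrete-time averaging in [17].

We now show that redesigning the algorithm cannot move the threshold. First we check that Definition 2 covers the continuous version of (4), with state $x_i$ and $r_{i,T}(x)=x$. On a block $B$, define $\bar x$ by $\sum_BT_i(\bar x)=\sum_By_i$. This point is constant during the phase and depends continuously on the starting state. The function $U=\sum_B\|y_i-T_i(\bar x)\|^2$ satisfies

$$\dot U=-2\gamma|B|\sum_{i\in B}(y_i-T_i(\bar x))^{\mathsf T}(x_i-\bar x)\le-\mu|B|\,U.\tag{12}$$

Hence (i) and (ii) hold for every $\kappa$, and the outcome obeys

$$\sum_{i\in B}T_i(C(X))=\sum_{i\in B}T_i(x_i).\tag{13}$$

Call an algorithm without persistent auxiliary variables *conservative* if $T_i(x_i^0)=0$ and (13) holds for blocks of one or two agents.

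**Remark 3.** The definition also covers methods usually described as having auxiliary variables. An example is the proportional-integral method of [18], with operators in place of gradients:
$$\dot x_i=y_i-T_i(x_i)+\sum_ja_{ij}(x_j-x_i),\qquad \dot y_i=\sum_ja_{ij}(x_j-x_i),\qquad y_i(0)=0.$$
On a block, $\sum_B\|x_i-\bar x\|^2+U/|B|$ has derivative at most $-2m\sum_B\|x_i-\bar x\|^2$. By LaSalle's principle, the method is conservative, with rest states $(x,T(x))$.

For a partition $\Pi$, let $C_\Pi$ replace the estimates in each block by that block's outcome. This map is continuous, by (ii) and the continuity of the rest states. A schedule $(\Pi_\ell)$ has the *ideal sequence*
$$\mathbf x^0=(x_i^0)_i,\qquad \mathbf x^\ell=C_{\Pi_\ell}(\mathbf x^{\ell-1}).$$

**Lemma 3.** *Take an algorithm without persistent auxiliary variables, a schedule, and $D,\varepsilon>0$. Precede the schedule by a phase $0$ in which every agent is isolated. There are phase lengths at least $D$, and vectors $\mathbf w^\ell$ with $\mathbf w^0=\mathbf x^0$, such that*
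$$\|\mathbf w^\ell-C_{\Pi_\ell}(\mathbf w^{\ell-1})\|\le\varepsilon$$
*and the estimates at the end of phase $\ell$ are within $\varepsilon$ of $\mathbf w^\ell$. Consequently, uniform convergence implies that every component of the ideal sequence tends to $x^*$.*

**Proof.** Suppose that phase $\ell-1$, if prolonged forever, would lead to rest states with estimates $\mathbf w^{\ell-1}$. For $\ell=1$ this is (i). Let that phase last at least $D$, until the estimates are within $\varepsilon$ of $\mathbf w^{\ell-1}$ and the states are close enough for (ii) to apply to each block of $\Pi_\ell$. Then (ii) supplies $\mathbf w^\ell$.

For fixed $\ell$, continuity gives $\mathbf w^\ell\to\mathbf x^\ell$ as $\varepsilon\to0$. The bound in Definition 3 thus passes to $\mathbf x^\ell$. ∎

**Proposition 1.** *Let $n\ge2$ and $N\ge3$, and take any conservative algorithm for $\mathcal M$. If $\kappa\ge\sec(\pi/N)$, it is not uniformly convergent on some quadratic saddle-point problem with $N$ agents. If $\kappa>\sec(\pi/N)$, there is such a problem on which, for every $D$, the estimates are unbounded under some switching signal whose phases all last at least $D$.*

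**Proof.** Use complex notation as in Theorem 1(c). For real $b$, multiplication by $m(1+\mathrm ib)$ is the operator $(\partial_uK,-\partial_vK)$ of the saddle function $K=m(u^2/2-buv-v^2/2)$. It lies in $\mathcal M$ when $\sqrt{1+b^2}\le\kappa$. Put $\theta=(1+\mathrm ib)/2$, and let $\zeta$ solve

$$\theta\zeta^{-1}+(1-\theta)\zeta^{1-N}=1.\tag{14}$$

Take
$$T_N(x)=2m\theta(x-1),\qquad T_j(x)=2m(1-\theta)(x-\zeta^{\,j+1-N})\quad(1\le j<N).$$
Agent $N$ is paired with agents $1,\dots,N-1$ in cyclic order, while the others are isolated. By (13), the outcome of a pair is $\theta x_N+(1-\theta)x_j$. By induction and (14), the pair in step $\ell$ of the ideal sequence starts at $\zeta^{\ell-1}$ and $\zeta^{\ell+1-N}$, and ends at $\zeta^\ell$.

For $b=\tan\varphi$ and $\omega=e^{2\mathrm i\varphi}$, we have $\theta\omega^{-1}=1-\theta$ and $(1-\theta)\omega^{1-N}=\theta$. Thus $\zeta=\omega$ solves (14). The ideal sequence does not converge, and Lemma 3 gives the first claim.

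At this root, implicit differentiation of (14) gives
$$\frac{d\log\zeta}{db}=\frac{\sin2\varphi}{(1-\theta)+(N-1)\theta},$$
which has positive real part. If $\kappa>\sec\varphi$, we can therefore increase $b$ slightly and obtain $|\zeta|>1$.

One period then acts by a linear map $\Phi$ with $\Phi\mathbf x^0=\zeta^{N-1}\mathbf x^0$. Let $E$ be the spectral projection of $\Phi$ for the eigenvalues outside the unit circle, so that $E\mathbf x^0=\mathbf x^0$. On the range of $E$, the powers $\Phi^{-p}$ decay geometrically. The vectors of Lemma 3 satisfy
$$E\mathbf w^{p(N-1)}=\Phi^p\Big(\mathbf x^0+\sum_{k=1}^p\Phi^{-k}E\boldsymbol\epsilon_k\Big),\qquad \sup_k\|\boldsymbol\epsilon_k\|=O(\varepsilon).$$
For small $\varepsilon$, the bracket has norm at least $\|\mathbf x^0\|/2$ for all $p$. The estimates are therefore unbounded. ∎

The next lemma removes the assumption that the algorithm is conservative. It turns any violation of (13) into a process that never stops. The plan follows the derivation of thermodynamic laws from the absence of perpetual motion [19]. Its cancellation step is in the spirit of Young's characterization of scoring rules [20].

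**Lemma 4.** *Let $m<M$ and $\mathcal Q\subseteq\mathcal T\subseteq\mathcal M$. Suppose that an algorithm for $\mathcal T$ without persistent auxiliary variables is uniformly convergent on all instances with at most $N$ agents. If $k\ge1$ and $7k+9\le N$, then $T_i(x_i^0)=0$, and (13) holds for every block of $k$ agents.*

**Proof.** Call a configuration *reachable* if it occurs in an ideal sequence on its own set of agents. Call it *correct* if its outcome is the solution of its agents. Its *charge* is the finitely supported vector measure $\sum_iT_i(x_i)\delta_{x_i}$.

*Step 1: basic facts.* Let $B$ have at most $N-1$ agents, and fix $x$. Add an agent from $\mathcal Q$ that makes $x$ the solution of the enlarged group. Alternate between joining everyone and separating $B$ from the new agent. The ideal sequence tends to $(x,\dots,x)$. By continuity, the block $B$ with all estimates equal to $x$ has outcome $x$. We call this *unanimity*.

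A reachable configuration of at most $N-1$ agents is correct. Indeed, if everyone is joined from then on, the first outcome persists by unanimity, so it must be the solution. For one agent this gives $T_i(x_i^0)=0$.

It follows that a configuration is reachable in one step if it splits into blocks of at most $N-1$ agents, each placed at its own solution. In particular, a configuration of at most $N-1$ agents with zero charge is reachable and correct.

*Step 2: cancellation.* Let $X,X_1,\dots,X_r$ have disjoint labels, at most $N-2$ agents in total, and total charge zero. We claim that if $X_1,\dots,X_r$ are correct, so is $X$.

Put $\bar x=C(X)$. Add one agent from $\mathcal Q$, placed at its own solution, such that the group $G$ formed by this agent and $X_1,\dots,X_r$ has solution $\bar x$. The whole configuration has zero charge, so it is reachable.

Let $X,X_1,\dots,X_r$ and the new agent form separate blocks. Afterwards the agents of $X$ are at $\bar x$, and $G$ has zero charge. Next let $X$ and $G$ be the blocks. By Step 1, every agent is now at $\bar x$. This configuration is reachable, so $\bar x$ is the solution of all the agents together. Subtracting the equation for $G$ proves the claim.

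*Step 3: consequences of a violation.* Suppose that (13) fails for a configuration $X$ of $k$ agents. Give each of them a partner from $\mathcal Q$, at the same point and with the opposite operator value. The resulting configuration has zero charge. Join the original agents while the partners stay isolated.

This produces a reachable, and hence correct, configuration $Y$ of $2k$ agents. Its charge has the form
$$\rho=\sum_{l=1}^Kp_l\delta_{z_l},\qquad K=k+1,\qquad w:=\sum_{l=1}^Kp_l\ne0 .$$
The points $z_l$ need not be distinct.

Any multiple of $\rho$ is the charge of $K$ agents from $\mathcal Q$ with arbitrary labels. Let $\Lambda$ be the set of integers $\lambda$ for which a correct $K$-agent configuration of charge $\lambda\rho$ exists outside any prescribed finite set of labels. Step 2, applied with $Y$, gives $-1\in\Lambda$. Step 2 also shows that $\lambda,\lambda'\in\Lambda$ implies $-\lambda,\,-\lambda-\lambda'\in\Lambda$. Hence $\Lambda=\mathbb Z$.

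One more application shows that every configuration with at most $2K+1$ agents and charge in $\mathbb Z\rho$ is correct. None of these applications involves more than $3K+1\le N-2$ agents.

*Step 4: a periodic process.* For a large integer $\lambda$, put
$$R=\frac{\lambda}{(4K+3)h},\qquad P=-2Rw,\qquad P'=Rw .$$
By Lemma 2, there are symmetric matrices $H_0,\dots,H_K$ between $mI$ and $MI$ with
$$H_l(z_l-P)=2h(P'-z_l)\quad(1\le l\le K),\qquad H_0w=hw+\frac h{3R}\sum_lz_l .$$
Regard $P,P',z_1,\dots,z_K$ as distinct stops, and introduce these types of agent.

| Cyclic route | Operator |
|---|---|
| $z_l\to P\to z_l$ | $H_l(x-P)$ |
| $z_l\to P'\to z_l$ | $h(x-z_l)-\lambda p_l$ |
| $z_l\to P\to P'\to z_l$ | $h(x+z_l-2P')+\lambda p_l$ |
| $P\to P'\to P$ | $H_0(x-P')$ |

Place one agent of each type at each stop of its route. This uses $7K+2=7k+9$ agents, all from $\mathcal Q$.

Let $F(a,b)$ be the sum of the operator values of the agents at $a$ whose next stop is $b$. Substitution gives
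$$F(z_l,P)=\lambda p_l,\qquad F(z_l,P')=-\lambda p_l,\qquad F(P,z_l)=F(P',z_l)=F(P',P)=0,$$
$$F(P,P')=-3RH_0w-4KhRw+h\sum_lz_l+\lambda w=0 .$$
The operators at each stop thus sum to zero there, so the configuration is reachable.

Now group the agents by their next stop. The blocks bound for $P$, $P'$ and $z_l$ have charges $\lambda\rho$, $-\lambda\rho$ and $0$. Each has at most $2K+1$ agents, so each is correct. Each contains one agent of every type that visits its destination, so its solution is that destination. Every agent therefore advances by one stop, and the argument repeats.

These partitions have period six. During a period, each agent on a two-stop route shares a block with each agent on a three-stop route, so the partitions form a schedule. Its ideal sequence does not converge, because $P\ne P'$. This contradicts Lemma 3. ∎

**Theorem 2.** *Let $n\ge2$ and $N\ge23$. There is an algorithm for $\mathcal M$ without persistent auxiliary variables that is uniformly convergent on all instances with at most $N$ agents if and only if*
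$$\frac Mm<\sec\frac\pi N .$$
*When this holds, the continuous ZGS algorithm is such an algorithm.*

**Proof.** If the inequality holds, then $q<1$ for every network size from $2$ to $N$. A single agent starts at its solution. When phases last at least one unit of time, every cut accumulates weight at least one in each period of a schedule. Thus (6) gives uniform convergence.

Conversely, any algorithm as in the statement is an algorithm for which Lemma 4 applies when $M/m\ge\sec(\pi/N)$. Taking $k=1,2$ shows that it is conservative. This contradicts Proposition 1. ∎

**Remark 4.** The restriction on memory cannot simply be dropped. For affine operators $A_ix-b_i$, the agents can average the pairs $(A_i,b_i)$ and output the zero of the averaged operator. By (6) with $M=m$, this converges uniformly for every $\kappa$, but it keeps $n^2+n$ numbers at rest.

The threshold tends to one as $N$ grows, whereas ZGS handles gradients of any condition number. The last theorem shows that gradients are the only operators with this advantage.

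**Theorem 3.** *Let $m<M$ and $\mathcal Q\subseteq\mathcal T\subseteq\mathcal M$. There is an algorithm for $\mathcal T$ without persistent auxiliary variables that is uniformly convergent on all instances of all sizes if and only if every member of $\mathcal T$ is the gradient of a convex function.*

**Proof.** *Sufficiency.* Let $T_i=\nabla f_i$, and use the continuous version of (4). As in [1], put
$$V=\sum_i\big[f_i(x^*)-f_i(x_i)-y_i^{\mathsf T}(x^*-x_i)\big].$$
Its gradient with respect to $y_i$ is $x_i-x^*$, so $\dot V=-\frac\gamma2\sum_{i,j}a_{ij}\|x_i-x_j\|^2$. Since $\sum_iy_i=0$ and $x^*$ minimizes $\sum_if_i$,
$$\frac m2\sum_i\|x_i-x^*\|^2\le V\le\frac M2\sum_i\|x_i-x_1\|^2 .$$

Consider one period of a schedule, with phases of length at least one. Let $\delta$ be the largest diameter of the estimates in a block at the start of its phase. The constants below do not depend on the phase lengths.

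The point $\bar x$ of a block is initially within $\kappa\delta$ of each member. By (12), every agent therefore moves $O(\delta)$ in each phase. Since the period is connected, $V=O(\delta^2)$ at its start.

In a block attaining $\delta$, each speed is at most $\gamma N/m$ times the current diameter. That diameter thus stays above $\delta e^{-2\gamma N/m}$ for one unit of time. Hence $V$ loses a fixed fraction of its value in each period, which gives uniform convergence.

*Necessity.* By Lemma 4, (13) holds for blocks of every size. Suppose that $T\in\mathcal T$ is not a gradient. A Lipschitz map is differentiable almost everywhere. If its Jacobian is symmetric almost everywhere, mollification shows that it is a gradient. So at some point $o$ we have $DT(o)=H+S$, where $H$ is symmetric, $mI\le H\le MI$, and $S\ne0$ is skew-symmetric.

Choose orthonormal vectors $\nu_1,\nu_2$ and $s>0$ with $S\nu_1=s\nu_2$ and $S\nu_2=-s\nu_1$. For $\psi=2\pi/k$ and $j$ modulo $k$, put
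$$\xi_j=\nu_1\cos j\psi+\nu_2\sin j\psi,\qquad z_j=o+\varepsilon\xi_j,$$
$$g_j=T(z_j)-T(z_{j-1})+H(z_j-z_{j+1}).$$
Then $\sum_jg_j=0$. As $\varepsilon\to0$,
$$\frac{g_j}\varepsilon\to S(\xi_j-\xi_{j-1})+(2-2\cos\psi)H\xi_j=-s\psi\,\xi_j+O(\psi^2).$$
Put $\lambda=\lceil h/(s\psi)\rceil$. Take $k$ large, and then $\varepsilon$ small. Lemma 2 gives symmetric matrices $G_j$ between $mI$ and $MI$ with

$$G_j(z_j-o)=-\lambda g_j .\tag{15}$$

Place the following agents:

- at each $z_j$, $\lambda$ agents with operator $T$, which move from index $j$ to $j+1$ at every step;
- at each $z_j$, $\lambda$ agents with operator $Hx$, which move from $j$ to $j-1$;
- for each $j$, two agents with operator $G_jx$, at $z_j$ and $o$, which exchange places;
- at each $z_j$ and at $o$, one stationary agent from $\mathcal Q$, chosen so that the operators there sum to zero.

This configuration has zero charge, so it is reachable. Group the agents by their next stop. For the block bound for $z_j$, (15) gives
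$$\sum_i\big[T_i(z_j)-T_i(x_i)\big]=\lambda g_j+G_j(z_j-o)=0 .$$
For the block bound for $o$, the corresponding sum is $\sum_jG_j(o-z_j)=\lambda\sum_jg_j=0$. By (13) and strong monotonicity, the outcome of every block is its destination.

The process is periodic and connects all agents, yet the stationary agents never agree. This contradicts Lemma 3. Every member of $\mathcal T$ is therefore a gradient, and its potential is convex by (2). ∎

## 4. Numerical Examples

The following values are computed from closed formulas.

**Example 1.** Take eight agents, as in [5]. The threshold is $\sec(\pi/8)\approx1.0824$. With $m=1$ and $M=1.04$ we have $q\approx0.9608$, and the right side of (7) is about $0.0349$. The choice $\Delta=2$, $\gamma=1$, $\beta=0.002$ and $d=0.006$ gives $\sigma=0.032$. The event-triggered algorithm then converges on every network satisfying Assumption 1. No bound on $\dot\tau_i$, on the switching rate or on the length of disconnections is needed.

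**Example 2.** Take three agents with saddle functions
$$K_1,K_2:\ \tfrac12u^2+2uv-\tfrac12v^2,\qquad K_3:\ \tfrac12u^2-2uv-\tfrac12v^2,$$
plus the linear terms from Proposition 1. Here $\kappa=\sqrt5>2=\sec(\pi/3)$, and (14) has the root $\zeta=-\frac12+\mathrm i$.

On the fixed complete graph, ZGS converges exponentially by (12). If instead the undirected links $\{1,3\}$ and $\{2,3\}$ alternate, the error of the ideal sequence grows by the factor $\sqrt5/2\approx1.118$ at each switch. By Proposition 1, both ZGS and the method of Remark 3 diverge under suitable, arbitrarily slow switching.

## 5. Conclusion

For strongly monotone Lipschitz equations in dimension at least two, $M/m<\sec(\pi/N)$ is the exact condition for ZGS convergence with $N\ge3$ agents under Assumption 1. For $N\ge23$, it is also the exact limit for all uniformly convergent algorithms without persistent auxiliary variables. On networks of unrestricted size, such algorithms cannot handle any non-gradient operator of $\mathcal M$ alongside the convex quadratics.

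Three questions remain. For $3\le N\le22$, we have proved optimality only among conservative algorithms. We have not excluded non-conservative algorithms that converge without uniformity. Finally, the delay bound (7) is sufficient, and we do not claim that it is the largest possible.
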